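\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\PLs}{PL\textsuperscript{*}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Convergence Rates for Generalized Mirror Descent\\ with Potential-Free Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized mirror descent (GMD) allows the mirror to be any strongly monotone Lipschitz map, whether or not it is the gradient of a potential. Its known guarantees come from the Polyak-Lojasiewicz (PL) inequality, and on convex losses they are much weaker than those of ordinary mirror descent. We determine the exact cost of dropping the potential. If the mirror is $\alpha_l$-strongly monotone and $\alpha_u$-Lipschitz, the worst-case rates are governed by $\beta=\frac{2}{\pi}\arccos(\alpha_l/\alpha_u)$. On convex interpolation problems with PL condition number $\kappa$, stochastic GMD converges linearly and halves the loss in $\Theta(\kappa^{1+\beta})$ steps. The previous bound was $\kappa^2$ and required an analytic mirror. With power-law momentum, $\Theta(\kappa^{1/(2-\beta)})$ exact gradients or $\Theta(\kappa^{2/(2-\beta)})$ stochastic gradients suffice. On nonsmooth convex losses, restarted GMD reaches accuracy $\epsilon$ in $\Theta(\epsilon^{-2/(1-\beta)})$ steps. The first exponent is optimal among constant learning rates, and the other three are optimal among all methods that move in the span of the mirrored gradients. All four upper bounds follow from one inequality, in which a fractional derivative of order $\beta$ takes over the role of the Bregman divergence.
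\end{abstract}

\section{Introduction}

Proofs of linear convergence based on the Polyak-Lojasiewicz (PL) inequality ask very little of the geometry of an algorithm. Radhakrishnan, Belkin and Uhler \cite{RBU} made this precise for \emph{generalized mirror descent} (GMD), which for a fixed mirror $\phi:\R^d\to\R^d$ takes the form
\begin{equation}\label{eq:gmd}
\phi(w_{t+1})=\phi(w_t)-\eta g_t .
\end{equation}
Here $g_t$ is a gradient or a stochastic gradient of the loss $f$ at $w_t$. Ordinary mirror descent is the case $\phi=\nabla\psi$ for a convex potential $\psi$. The deterministic analysis in \cite{RBU} needs no potential. It assumes only that for all $x,y$,
\begin{equation}\label{eq:mirror}
\ip{\phi(x)-\phi(y)}{x-y}\ge\alpha_l\|x-y\|^2,\qquad \|\phi(x)-\phi(y)\|\le\alpha_u\|x-y\| .
\end{equation}
This covers nonsymmetric preconditioners and Lipschitz perturbations of mirror maps.

The resulting rates, however, are slow. Let $f$ be $L$-smooth and $\mu$-PL, and let $\kappa=L/\mu$. To halve the loss, the bounds of \cite{RBU} require order $\kappa$ exact gradients or order $\kappa^2$ stochastic gradients. The stochastic bound also needs an analytic mirror and a learning rate of order at most $\mu/L^2$, which the authors find impractically small even for linear regression. If $f$ is convex and the mirror has a potential, then $\sqrt\kappa$ exact gradients or $\kappa$ stochastic gradients are enough, and smoothness can be dropped altogether. The usual proofs of these facts telescope a Bregman divergence, which a general mirror does not have. Is the potential only a device of those proofs, or do the fast rates disappear with it?

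We show that the truth lies strictly in between. Every mirror has an \emph{angle} $\theta\le\arccos(\alpha_l/\alpha_u)$, which is $0$ when there is a potential. Each classical exponent deforms continuously with $\beta=2\theta/\pi$, as shown in Table~\ref{tab}. The PL-based bounds are the limit $\beta\to1$, and every fixed mirror does polynomially better. For instance, under \eqref{eq:mirror} with $\alpha_u=2\alpha_l$, the four worst-case complexities are $\kappa^{5/3}$, $\kappa^{3/2}$, $\kappa^{3/4}$ and $\epsilon^{-6}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Setting (convex loss) & With a potential & Bound in \cite{RBU} & Angle $\theta$ (tight)\\ \hline
Stochastic GMD, constant learning rate & $\kappa$ & $\kappa^2$ & $\kappa^{1+\beta}$\\
Stochastic gradients, best method & $\kappa$ & $\kappa^2$ & $\kappa^{2/(2-\beta)}$\\
Exact gradients, best method & $\kappa^{1/2}$ & $\kappa$ & $\kappa^{1/(2-\beta)}$\\
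Lipschitz loss, best method & $\epsilon^{-2}$ & none & $\epsilon^{-2/(1-\beta)}$
\end{tabular}
\caption{Gradient evaluations needed to halve the loss (first three rows) or to reach accuracy $\epsilon$ (last row). ``Best method'' refers to the span methods of Section~\ref{sec:lower}.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item We prove that every mirror satisfies a fractional analogue of the basic inequality of mirror descent (Theorem~\ref{thm:key}). The mirror may be nonlinear and nondifferentiable.
\item We show that stochastic GMD converges linearly with learning rates of order $\kappa^{-\beta}/L$, independently of the dimension and the number of samples (Theorem~\ref{thm:sgmd}). A small amount of non-convexity is allowed.
\item We obtain a polynomial rate for GMD on nonsmooth losses (Theorem~\ref{thm:nonsmooth}), and we accelerate both GMD and stochastic GMD using power-law momentum (Theorem~\ref{thm:acc}).
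\item We prove matching lower bounds for all four rows of Table~\ref{tab}, using linear mirrors (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Work}

The rates of mirror descent with a potential are classical \cite{NY,BT}, as is its acceleration \cite{Nesterov}. Under interpolation, stochastic gradient descent and stochastic mirror descent converge linearly with large learning rates on strongly convex problems \cite{VBS,DOrazio}. Under the PL inequality alone, the standard stochastic guarantee is $\kappa^2$ \cite{BBM}, and the deterministic complexity $\kappa$ \cite{KNS} cannot be improved \cite{YFL}. This is why we measure the value of a potential on convex losses.

The closest work is \cite{RBU}, whose framework we use. Gunasekar, Woodworth and Srebro \cite{GWS} remove the potential in a different way, by allowing a symmetric metric that is not a Hessian. Strongly monotone kernels without a potential also appear in operator splitting \cite{BC,Giselsson}. There, each step is followed by a projection in an explicitly available inner product, which \eqref{eq:gmd} does not use.

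Nonsymmetric preconditioners occur in practice, for example in multigrid without post-smoothing. Bouwmeester, Dougherty and Knyazev \cite{BDK} observe that they can stall the standard conjugate gradient method, and justify its flexible variant by the steepest descent rate. For preconditioners that change at every step, that rate is sharp \cite{KL}. For a quadratic loss and a fixed linear preconditioner, conformal mapping gives better rates \cite{DTT,BGT}, and the exponent $2-\beta$ is the familiar effect of a corner of the spectrum. Theorem~\ref{thm:lower}(c) is an instance of that classical argument. Yarotsky \cite{Yarotsky} uses such corners to design stochastic methods with power-law memory for quadratic losses. These spectral arguments do not apply once the loss is non-quadratic or the mirror is nonlinear. We know of no earlier accelerated or nonsmooth rate for \eqref{eq:gmd} under \eqref{eq:mirror}.

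Our proofs borrow several ideas. Weighting convexity inequalities over past iterates is the Zames-Falb multiplier method \cite{ZF,LRP}. In dimension above one, that method requires the nonlinearity to have a potential \cite{SK}, and Theorem~\ref{thm:key} identifies a multiplier that survives without one. Convexity inequalities for fractional derivatives appear in \cite{Alikhanov}, and the use of a phase shift to expose coercivity in a fractional norm goes back to Kaplan \cite{Kaplan}. The lower bounds adapt the chains of \cite{NY}, the smoothing of \cite{GN} and the randomly hidden gradients of \cite{ACDFSW}.

\section{Algorithm Description and Preliminaries}

A \emph{mirror} is a map satisfying \eqref{eq:mirror} with $\alpha_l>0$. It is a bijection with a $1/\alpha_l$-Lipschitz inverse, so \eqref{eq:gmd} is well defined. We measure its distance from having a potential as follows.

\begin{definition}
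A mirror has \emph{angle} $\theta\in[0,\pi/2)$ if $\phi=\nabla\psi+e$, where for some $m\ge\alpha_l/\cos^2\theta$ the function $\psi$ is differentiable and $m$-strongly convex and the map $e$ is $(m\sin\theta)$-Lipschitz.
\end{definition}

\begin{lemma}\label{lem:angle}
A mirror with a potential has angle $0$. Every mirror has angle $\arccos(\alpha_l/\alpha_u)$.
\end{lemma}
\begin{proof}
For the first claim take $m=\alpha_l$ and $e=0$. For the second take $m=\alpha_u^2/\alpha_l$ and $\psi=\frac m2\|\cdot\|^2$. By \eqref{eq:mirror}, the squared Lipschitz constant of $e(x)=\phi(x)-mx$ is at most $\alpha_u^2-2m\alpha_l+m^2=m^2(1-\alpha_l^2/\alpha_u^2)$.
\end{proof}

From now on $\phi$ has angle $\theta$, and we write
\[
\beta=\frac{2\theta}{\pi},\qquad K=\frac{\alpha_u}{\alpha_l},\qquad \Gamma=\frac{2}{1-\beta}.
\]
The letters $c,C$ denote positive constants that depend only on $K$ and $\theta$. In the proofs of upper bounds we divide $\phi$ and the learning rate by $\alpha_l$, so that $\alpha_l=1$ and $\alpha_u=K$.

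All losses are non-negative and have a nonempty solution set $\mathcal S=\{f=0\}$. We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz, \emph{$\mu$-\PLs{}} if $\frac12\|\nabla f\|^2\ge\mu f$, and \emph{$\rho$-weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex. The following facts are standard. Part (c) is proved in \cite{KNS}.

\begin{lemma}\label{lem:smooth}
Let $f\ge0$ be $L$-smooth.
\begin{enumerate}
\item[(a)] We have $\|\nabla f\|^2\le2Lf$. Hence $\sqrt{2Lf}$ is $L$-Lipschitz and $f(y)\le2f(x)+L\|x-y\|^2$.
\item[(b)] If $f$ is $\rho$-weakly convex, then $f(v)-f(x)\le\ip{\nabla f(y)}{v-x}+\frac L2\|v-y\|^2+\frac\rho2\|x-y\|^2$.
\item[(c)] If $f$ is $\mu$-\PLs, then $f(x)\ge\frac\mu2\dist(x,\mathcal S)^2$.
\end{enumerate}
\end{lemma}

A \emph{stochastic gradient} at $w$ is a freshly drawn random vector $g$ satisfying the weak growth condition \cite{VBS}:
\begin{equation}\label{eq:wgc}
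\E g=\nabla f(w),\qquad \E\|g\|^2\le2Lf(w).
\end{equation}
With such gradients we call \eqref{eq:gmd} \textbf{stochastic GMD} (SGMD). By Lemma~\ref{lem:smooth}(a), this includes the setting of \cite{RBU}, where $f=\frac1n\sum_if_i$ with each $f_i$ non-negative and $L$-smooth, and $g=\nabla f_i(w)$ for a uniformly random $i$. The $f_i$ need not be convex.

Lastly, we recall the discrete fractional derivative. Define $b_k$ by $(1-\zeta)^{\beta-1}=\sum_{k\ge0}b_k\zeta^k$, so that $b_k=\prod_{j=1}^k(1-\beta/j)$. For a sequence $v_0,v_1,\dots$ of scalars or vectors, let $\Delta v_t=v_t-v_{t-1}$ and
\begin{equation}\label{eq:D}
Dv_t=\sum_{j=1}^tb_{t-j}\Delta v_j=\sum_{j=0}^{t-1}p_{t,j}(v_t-v_j),
\end{equation}
where $p_{t,0}=b_{t-1}$ and $p_{t,j}=b_{t-j-1}-b_{t-j}$ for $1\le j<t$.

\begin{lemma}\label{lem:b}
We have $\sum_{j<t}p_{t,j}=1$ and $0\le p_{t+1,j}\le p_{t,j}$ for $j<t$. For $k\ge1$,
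\[
(1-\beta)k^{-\beta}\le b_k\le k^{-\beta},\qquad \sum_{j<k}b_j=\frac{kb_k}{1-\beta}.
\]
\end{lemma}
\begin{proof}
The first sum telescopes, and both $b_k$ and $b_{k-1}-b_k=\beta b_{k-1}/k$ are non-negative and non-increasing. The bounds on $b_k$ follow from $(1-1/j)^\beta\le1-\beta/j\le(1+1/j)^{-\beta}$, using the left inequality for $j\ge2$. The last identity follows from $(j+1)b_{j+1}-jb_j=(1-\beta)b_j$.
\end{proof}

\section{Convergence Rates without a Potential}

We first prove an inequality that involves only the mirror. We then apply it to SGMD, to nonsmooth losses, and to an accelerated method.

\subsection{A Fractional Mirror Inequality}

The classical analysis rests on the fact that for $\phi=\nabla\psi$ and any points $v_0,\dots,v_T$, the sum
\begin{equation}\label{eq:classical}
\sum_{t=1}^T\ip{\phi(v_{t-1})-\phi(v_t)}{v_t-v_0+u}
\end{equation}
is at most $\frac{\alpha_u}2\|u\|^2$. With $u=v_0-w^*$, this is the source of the regret bound. It fails without a potential. If $\phi$ rotates the plane by $\theta>0$ and $v_t$ moves slowly around the unit circle in the same direction, then each turn adds about $2\pi\sin\theta$ to \eqref{eq:classical}, and the sum grows linearly in $T$.

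The remedy is to replace $v_t-v_0$, which is $Dv_t$ for $\beta=0$, by the derivative of order $\beta=2\theta/\pi$.

\begin{theorem}\label{thm:key}
Let $\phi$ be a mirror with angle $\theta$, let $T\ge1$, and let $r=(1-\frac1{4T})^2$, so that $\frac12\le r^t\le1$ for $t\le T$. For any $v_0,\dots,v_T,u\in\R^d$, writing $U_t=\sum_{j<t}p_{t,j}\|v_t-v_j\|^2$, we have
\[
\sum_{t=1}^Tr^t\Big[\ip{\phi(v_{t-1})-\phi(v_t)}{Dv_t+u}+\frac{\alpha_l}{32T}U_t\Big]\le8\alpha_lK^2\,T^{\beta}\,\|u\|^2 .
\]
\end{theorem}

\begin{proof}
Let $\alpha_l=1$ and $q=\sqrt r$. After a translation and the subtraction of an affine function from $\psi$ and a constant from $e$, we may assume that $v_0=0$ and that $\psi$, $\nabla\psi$ and $e$ vanish at $0$. Then
\[
\phi(x)=\nabla\chi(x)+mx+e(x),\qquad\text{where } \chi=\psi-\tfrac m2\|\cdot\|^2 \text{ is convex and non-negative.}
\]
Set $v_t=0$ for $t<0$ and $v_t=v_T$ for $t>T$, and let $z_t=\phi(v_t)$. Since $\Delta z_t=0$ for $t>T$ and $U_t\ge0$, it suffices to bound the sum over all $t\ge1$. The main task is a lower bound on
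\[
I=\sum_{t\ge1}r^t\ip{\Delta z_t}{Dv_t}.
\]

\emph{Step 1: the part with a potential.} By \eqref{eq:D},
\[
Dv_t-rDv_{t+1}=r(v_t-v_{t+1})+\sum_{j<t}(p_{t,j}-rp_{t+1,j})(v_t-v_j),
\]
and the coefficients are non-negative by Lemma~\ref{lem:b}. The same identity holds for the scalars $\chi_t=\chi(v_t)$. Convexity gives $\ip{\nabla\chi(v_t)}{v_t-v_j}\ge\chi_t-\chi_j$, so summation by parts yields
\begin{align*}
\sum_{t\ge1}r^t\ip{\nabla\chi(v_t)-\nabla\chi(v_{t-1})}{Dv_t}
&=\sum_{t\ge1}r^t\ip{\nabla\chi(v_t)}{Dv_t-rDv_{t+1}}\\
&\ge\sum_{t\ge1}r^t(D\chi_t-rD\chi_{t+1})=r\chi_1\ge0 .
\end{align*}

\emph{Step 2: the part without a potential.} Let $x$ be a bounded sequence with $x_t=0$ for $t\le0$, and let $X(\zeta)=\sum_tx_t\zeta^t$. Integrals in this proof are averages over the circle $|\zeta|=q$, and $s=1-\zeta$. Parseval's identity reads $\sum_tr^t\|x_t\|^2=\int\|X\|^2$, and the sequences $\Delta x$ and $Dx$ correspond to $sX$ and $s^\beta X$. Define
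\[
\mathcal E(x)=\int|s|^{1+\beta}\|X\|^2 .
\]
We claim that $\mathcal E(x)$ is a non-negative combination of the terms $\|x_t-x_j\|^2$. On the circle, $|s|^2=(1+r)(1-\omega)$ with $\omega=(\zeta+r/\zeta)/(1+r)\in(-1,1)$. Since $\frac{1+\beta}2\in(0,1)$, the binomial series gives $(1-\omega)^{(1+\beta)/2}=\sum_{k\ge1}a_k(1-\omega^k)$ with $a_k\ge0$. Multiplication by $\omega$ corresponds to the operator
\[
(Wx)_t=\frac{x_{t-1}+rx_{t+1}}{1+r},\qquad t\in\mathbb Z .
\]
This is a stochastic matrix with $r^tW_{tj}=r^jW_{jt}$, and the same is true of its powers. Therefore
\[
\int(1-\omega^k)\|X\|^2=\frac12\sum_{t,j\in\mathbb Z}r^t(W^k)_{tj}\|x_t-x_j\|^2,
\]
which proves the claim. It follows that $\mathcal E(e(v))\le(m\sin\theta)^2\mathcal E(v)$. By the Cauchy-Schwarz inequality,
\[
\Big|\sum_{t\ge1}r^t\ip{e(v_t)-e(v_{t-1})}{Dv_t}\Big|\le\sqrt{\mathcal E(e(v))\,\mathcal E(v)}\le m\sin\theta\;\mathcal E(v).
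\]

\emph{Step 3: comparing the phases.} Let $V(\zeta)=\sum_tv_t\zeta^t$, $a=1-\beta$ and $\vartheta=|\arg s|<\pi/2$. The linear part $mx$ contributes $m\int\re(\bar ss^\beta)\|V\|^2$ to $I$. Together with Steps 1 and 2, this gives
\[
I\ge m\int|s|^{1+\beta}\big(\cos(a\vartheta)-\sin\theta\big)\|V\|^2 .
\]
The function $y\mapsto\cos(a\arccos y)$ is concave on $[0,1]$. Indeed, its derivative at $y=\cos\vartheta$ is $a\sin(a\vartheta)/\sin\vartheta$, which is non-decreasing in $\vartheta$ because $a\cot(a\vartheta)\ge\cot\vartheta$. Its value at $1$ is $1$, and its value at $0$ is $\cos(a\pi/2)=\sin\theta$ by the choice of $\beta$. Hence $\cos(a\vartheta)-\sin\theta\ge(1-\sin\theta)\cos\vartheta$. Since $|s|\cos\vartheta=\re s\ge1-q$ and $m(1-\sin\theta)\ge\frac12m\cos^2\theta\ge\frac12$, we obtain
\begin{equation}\label{eq:I}
I\ge\frac{1-q}2\,Q,\qquad\text{where } Q=\int|s|^\beta\|V\|^2 .
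\end{equation}

\emph{Step 4: the remaining terms.} Let $Y^2=\sum_tr^t\|v_t\|^2$, so that $Q\ge(1-q)^\beta Y^2$. By \eqref{eq:D}, we have $U_t=2\ip{v_t}{Dv_t}-D(\|v\|^2)_t$. Moreover $\sum_tr^tD(\|v\|^2)_t=(1-r)^\beta Y^2\ge0$. Thus
\[
\frac1{32T}\sum_{t\ge1}r^tU_t\le\frac{2Q}{32T}=\frac{1-q}4\,Q .
\]
Finally, summing by parts and using $\|z_t\|\le K\|v_t\|$ and $1-r\le2(1-q)$, we get
\begin{align*}
-\sum_{t\ge1}r^t\ip{\Delta z_t}{u}&=-(1-r)\sum_{t\ge1}r^t\ip{z_t}{u}\le K\sqrt{2(1-q)}\,Y\|u\|\\
&\le\frac{(1-q)^{1+\beta}}4Y^2+\frac{2K^2\|u\|^2}{(1-q)^\beta}\le\frac{1-q}4\,Q+8K^2T^\beta\|u\|^2 .
\end{align*}
Adding the last two bounds and subtracting \eqref{eq:I} completes the proof.
\end{proof}

\textbf{Remark.} Compared with the classical bound, the squared radius $\|u\|^2$ is inflated by $T^\beta$. The inequality is useful because $Dv_t$ is a non-negative combination of the differences $v_t-v_j$, so convexity of the loss still applies to it.

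\subsection{Linear Convergence of SGMD with Larger Learning Rates}

The next lemma converts Theorem~\ref{thm:key} into progress over an epoch of $T$ steps.

\begin{lemma}\label{lem:epoch}
Let $\alpha_l=1$ and $h>0$. Let $v_0$ be deterministic, and let $w^*\in\mathcal S$ satisfy $\|v_0-w^*\|\le R$. Let $v_1,\dots,v_T$ be square-integrable random points with $\phi(v_t)=\phi(v_{t-1})-hG_t$ and $F_t=\E f(v_t)<\infty$. Suppose that for $1\le t\le T$ and each $x\in\{w^*,v_0,\dots,v_{t-1}\}$,
\begin{equation}\label{eq:model}
\E[f(v_t)-f(x)]\le\E\Big[\ip{G_t}{v_t-x}+\frac{\|\Delta v_t\|^2}{3h}+\frac{\|v_t-x\|^2}{64hT}\Big]+\varepsilon_t,
\end{equation}
where $\varepsilon_t\ge0$. Then
\begin{equation}\label{eq:epoch}
\sum_{t=1}^T\pi_t(F_t-F_0)\le-\frac{F_0}2+\frac{9K^2R^2}{hT}+\Gamma T^{\beta-1}\sum_{t=1}^T\varepsilon_t
\end{equation}
for weights $\pi_t\ge\frac1{2T}$ that depend only on $T$ and $\beta$ and satisfy $\Pi:=\sum_t\pi_t\le\Gamma$.
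\end{lemma}

\begin{proof}
Let $\lambda=b_T\le p_{t,0}$. Add up \eqref{eq:model} with weight $\lambda$ on $x=w^*$, weight $p_{t,0}-\lambda$ on $v_0$, weight $p_{t,j}$ on $v_j$ for $1\le j<t$, and an extra weight $1$ on $v_{t-1}$. The total weight is $2$. The extra weight contributes $\ip{G_t}{\Delta v_t}\le-\|\Delta v_t\|^2/h$, which absorbs $(\frac23+\frac1{64T})\|\Delta v_t\|^2/h$. The other squared distances add up to
\[
U_t+\lambda\|v_t-w^*\|^2-\lambda\|v_t-v_0\|^2\le2U_t+2\lambda R^2 .
\]
Therefore
\[
DF_t+\Delta F_t+\lambda F_0\le\frac1h\E\Big[\ip{hG_t}{Dv_t+\lambda(v_0-w^*)}+\frac{U_t}{32T}\Big]+\frac{\lambda R^2}{32hT}+2\varepsilon_t .
\]
Multiply by $r^t$, sum over $t$, and apply Theorem~\ref{thm:key} to each realization. Since $\lambda T^\beta\le1$,
\[
\sum_{t=1}^Tr^t(DF_t+\Delta F_t)+\frac{\lambda T}2F_0\le\frac{9K^2\lambda R^2}h+2\sum_{t=1}^T\varepsilon_t .
\]
Let $A_t=r^t(1+\sum_{k=0}^{T-t}r^kb_k)$ for $t\le T$, and $A_{T+1}=0$. The first sum equals $\sum_tA_t\Delta F_t=\sum_t(A_t-A_{t+1})(F_t-F_0)$. We have $A_t-A_{t+1}\ge r^Tb_{T-t}\ge\lambda/2$, and $A_1\le2\sum_{k<T}b_k=\Gamma\lambda T$ by Lemma~\ref{lem:b}. Set $\pi_t=(A_t-A_{t+1})/(\lambda T)$, divide by $\lambda T$, and use $2/\lambda\le\Gamma T^\beta$.
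\end{proof}

\begin{theorem}\label{thm:sgmd}
There are constants $c,C$ with the following property. Let $\phi$ be a mirror with angle $\theta$. Let $f\ge0$ be $L$-smooth, $\mu$-\PLs{} and $c\mu$-weakly convex (for example, convex), and let $\kappa=L/\mu$. Then for every constant learning rate
\[
\eta\le c\,\frac{\alpha_l}{L}\,\kappa^{-\beta},
\]
the iterates of SGMD satisfy, for all $N\ge0$,
\[
\min_{t\le N}\E f(w_t)\le C\exp\Big(-\frac{c\eta\mu N}{\alpha_l}\Big)f(w_0),\qquad
\E f(w_N)\le C\kappa\exp\Big(-\frac{c\eta\mu N}{\alpha_l}\Big)f(w_0).
\]
In particular, the largest such $\eta$ halves the expected loss within $O(\kappa^{1+\beta})$ steps.
\end{theorem}

The complete argument is in Appendix~\ref{app:sgmd}.

\begin{proof}[Proof Sketch]
Group the steps into blocks of about $1/(\eta L)$ steps. The endpoints $v_t$ of the blocks satisfy \eqref{eq:model} with $h\asymp1/L$ and $\varepsilon_t=4\eta LF_{t-1}$. For $T\asymp\kappa$, the distance term in \eqref{eq:epoch} is a small multiple of $F_0$. The noise term is of order $\eta L\kappa^\beta$ times the average loss, so it is also small.
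\end{proof}

\textbf{Remark.} Theorem 3 of \cite{RBU} allows any non-convex \PLs{} loss. In return, it bounds every derivative of $\phi^{-1}$, and its constant learning rate is at most of order $\mu/L^2$ and is further restricted by $d$, $n$ and $f(w_0)$. Theorem~\ref{thm:sgmd} asks only \eqref{eq:mirror} of the mirror.

\subsection{Convergence of GMD on Nonsmooth Losses}

We say that $f$ has \emph{level radius} $R$ if $\dist(w,\mathcal S)\le R$ whenever $f(w)\le f(w_0)$. The sublevel sets themselves may be unbounded.

\begin{theorem}\label{thm:nonsmooth}
Let $\phi$ be a mirror with angle $\theta$, and let $f$ be convex and $M$-Lipschitz with level radius $R$. Run \eqref{eq:gmd} with subgradients in epochs $k=0,1,\dots$, starting each epoch from the best point found so far. In epoch $k$ take $T_k$ steps with learning rate $\eta_k$, where
\[
T_k=\Big\lceil\big((36K^2+12\Gamma)\gamma^{-k}\big)^{2/(1-\beta)}\Big\rceil,\qquad \eta_k=\frac{\alpha_lR}{MT_k^{(1+\beta)/2}},\qquad\gamma=1-\frac1{4\Gamma}.
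\]
Then for every $0<\epsilon\le MR$, a point with $f\le\epsilon$ is found within $C(MR/\epsilon)^{2/(1-\beta)}$ steps.
\end{theorem}

\begin{proof}
We show by induction that epoch $k$ starts at a point $v_0$ with $F_0\le\delta:=\gamma^kMR$. This holds for $k=0$ because $f$ is $M$-Lipschitz. For $G_t\in\partial f(v_{t-1})$ and any $x$,
\[
f(v_t)-f(x)\le\ip{G_t}{v_t-x}+2M\|\Delta v_t\|\le\ip{G_t}{v_t-x}+\frac{\|\Delta v_t\|^2}{3\eta_k}+3\eta_kM^2 .
\]
Also $f(v_0)\le f(w_0)$, so $\dist(v_0,\mathcal S)\le R$ and Lemma~\ref{lem:epoch} applies. The last two terms of \eqref{eq:epoch} add up to $(9K^2+3\Gamma)MR\,T_k^{-(1-\beta)/2}\le\delta/4$. Since $\Pi\ge\frac12$,
\[
\sum_t\pi_t(F_t-\delta)\le\big(\Pi-\tfrac12\big)(F_0-\delta)-\frac\delta4\le-\frac\delta4 .
\]
Hence some $F_t\le\gamma\delta$, which completes the induction. The epoch lengths grow geometrically, so their sum up to the first $k$ with $\gamma^kMR\le\epsilon$ is at most $C(MR/\epsilon)^{2/(1-\beta)}$.
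\end{proof}

\subsection{Acceleration by Power-Law Momentum}

To accelerate, we let $Dv_t$ drive the velocity of a second sequence. An epoch of \textbf{accelerated GMD} has length $T\ge16$ and starts from a point $x_0$. Choose any $v_0$, for example $v_0=\phi^{-1}(0)$, and set $\lambda=16/T$. For $t=1,\dots,T$, compute
\begin{equation}\label{eq:agmd}
\begin{aligned}
y_t&=(1-\lambda)x_{t-1}+\lambda x_0+\sum_{j=1}^{t-1}b_{t-j}\Delta v_j,\\
\phi(v_t)&=\phi(v_{t-1})-\frac{\alpha_l}{8L}G_t,\\
x_t&=y_t+2\Delta v_t .
\end{aligned}
\end{equation}
Here $G_t$ is either $\nabla f(y_t)$ or the average of $T$ independent stochastic gradients at $y_t$. The epoch returns $\bar x=\frac1T\sum_{t=1}^Tx_t$. A mirror step taken $k$ iterations ago thus enters the momentum with weight $b_k\asymp k^{-\beta}$.

\begin{theorem}\label{thm:acc}
Let $\phi$ be a mirror with angle $\theta$, and let $f\ge0$ be convex and $L$-smooth. Then one epoch of \eqref{eq:agmd} satisfies
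\begin{equation}\label{eq:acc}
\E f(\bar x)\le\frac17\Big(f(x_0)+\frac{2^{14}K^2L\dist(x_0,\mathcal S)^2}{T^{2-\beta}}\Big).
\end{equation}
If $f$ is also $\mu$-\PLs, then an epoch of length $T=\lceil(2^{14}K^2\kappa)^{1/(2-\beta)}\rceil$ at least halves the expected loss. By restarting from $\bar x$, the expected loss is reduced by a factor $\epsilon\le\frac12$ using
\[
C\kappa^{1/(2-\beta)}\log\tfrac1\epsilon\ \text{ exact gradients}\qquad\text{or}\qquad C\kappa^{2/(2-\beta)}\log\tfrac1\epsilon\ \text{ stochastic gradients.}
\]
\end{theorem}

\begin{proof}
Let $w^*\in\mathcal S$ be closest to $x_0$, let $F_t=\E f(x_t)$, and let $x_t'=(1-\lambda)x_{t-1}+\lambda w^*$. Then
\[
x_t-x_t'=Dv_t+\Delta v_t+u,\qquad\text{where } u=\lambda(x_0-w^*).
\]
Convexity gives $f(x_t')\le(1-\lambda)f(x_{t-1})$. With $\xi_t=G_t-\nabla f(y_t)$, Lemma~\ref{lem:smooth}(b) yields
\[
f(x_t)-(1-\lambda)f(x_{t-1})\le\ip{G_t}{Dv_t+u}+\ip{G_t}{\Delta v_t}-\ip{\xi_t}{x_t-x_t'}+2L\|\Delta v_t\|^2 .
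\]
By \eqref{eq:mirror}, $\ip{G_t}{\Delta v_t}\le-8L\|\Delta v_t\|^2$. By \eqref{eq:wgc} and Lemma~\ref{lem:smooth}(a),
\[
\E\|\xi_t\|^2\le\frac{2L}T\E f(y_t)\le\frac{2L}T\big(2F_t+4L\E\|\Delta v_t\|^2\big).
\]
The vector $y_t-x_t'$ is determined before $\xi_t$ is drawn, so
\[
-\E\ip{\xi_t}{x_t-x_t'}=-2\E\ip{\xi_t}{\Delta v_t}\le\frac{\E\|\xi_t\|^2}{4L}+4L\E\|\Delta v_t\|^2\le\frac{F_t}T+6L\E\|\Delta v_t\|^2 .
\]
The terms in $\|\Delta v_t\|^2$ cancel, leaving
\[
F_t-(1-\lambda)F_{t-1}\le\frac{F_t}T+\E\ip{G_t}{Dv_t+u}.
\]
Multiply by $r^t$ and sum over $t$. On the left, $F_0$ has coefficient at least $-1$, and each $F_t$ with $t\ge1$ has coefficient at least $\lambda r^t\ge8/T$. Theorem~\ref{thm:key} then gives
\[
\frac7T\sum_{t=1}^TF_t\le F_0+8L\cdot8K^2T^\beta\lambda^2\|x_0-w^*\|^2 ,
\]
and \eqref{eq:acc} follows by Jensen's inequality. In the \PLs{} case, Lemma~\ref{lem:smooth}(c) and the choice of $T$ bound the right side of \eqref{eq:acc} by $\frac37f(x_0)$. An epoch uses $T$ exact gradients or $T^2$ stochastic gradients.
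\end{proof}

\textbf{Remarks.} The method evaluates $\phi^{-1}$ once per iteration and stores the $T$ vectors $\Delta v_j$. In Theorems~\ref{thm:nonsmooth} and \ref{thm:acc}, the mirror may be changed at every restart, provided $\alpha_l$, $\alpha_u$ and $\theta$ stay the same.

\section{Corollaries for Specific Mirrors}

The algorithms above never compute an inner product. By a linear change of variables, the theorems therefore remain true if their assumptions hold in any norm $\|x\|_H=\sqrt{x^\top Hx}$ with $H\succ0$, where gradients and values of $\phi$ are measured in the dual norm. The matrix $H$ need not be known. This matters in preconditioning, where the good geometry is available only through $\phi^{-1}$.

\textbf{Mirror Descent.} For $\phi=\nabla\psi$ we have $\beta=0$, and Theorems~\ref{thm:sgmd}--\ref{thm:acc} recover the classical column of Table~\ref{tab}.

\textbf{Inexact Mirror Maps.} Let $\psi$ be smooth and $m$-strongly convex, and suppose that $\nabla\psi$ is implemented with an error map that is $\delta m$-Lipschitz for some $\delta<1$. With $\alpha_l=(1-\delta)m$, the implemented mirror has angle $\arcsin\delta$, so $\beta\le\delta$. The constants in our upper bounds stay bounded as $\theta\to0$. Hence an error $\delta\le\min(\frac12,1/\log\kappa)$ changes the first three rows of Table~\ref{tab} by only a constant factor.

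\textbf{Nonsymmetric Preconditioners.} Let $\phi(x)=(H+J)x$, where $H\succ0$ and $J^\top=-J$, and define $\theta$ by $\tan\theta=\|H^{-1/2}JH^{-1/2}\|$. In the norm $\|\cdot\|_H$ we have $\alpha_l=1$ and $\alpha_u=1/\cos\theta$. By Lemma~\ref{lem:angle}, all results hold with this $\theta$, which is the half-angle of the smallest sector containing the numerical range of $H+J$.

\section{Optimality of the Rates}\label{sec:lower}

Call a matrix $P$ a \emph{$\theta$-rotation} if it is a direct sum of plane rotations through angles of magnitude at most $\theta$, possibly with an identity block. The mirror $\phi=P^{-1}$ then satisfies \eqref{eq:mirror} with $\alpha_l=\cos\theta$ and $\alpha_u=1$, and so it has angle $\theta$.

A \emph{span method} queries points $w_0,w_1,\dots$, receives (sub- or stochastic) gradients $g_0,g_1,\dots$, and obeys
\[
w_{t+1}\in w_0+P\spn\{g_0,\dots,g_t\}.
\]
The coefficients are unrestricted and may even depend on $f$. For linear mirrors, this class contains all of our algorithms, together with every combination of learning rate schedules, line search, momentum, averaging and restarts. Some restriction of this kind is necessary, because a method that may step along the raw gradient can ignore the mirror.

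\begin{theorem}\label{thm:lower}
Fix $\theta\in(0,\pi/2)$, and normalize $L=M=R=1$. There are constants $c,C$ such that the following hold for all $\kappa\ge C$ and $0<\epsilon\le c$. Each statement is for a suitable finite dimension, $\theta$-rotation and starting point.
\begin{enumerate}
\item[(a)] For every $\eta>0$, there is a convex, smooth, $\frac1\kappa$-\PLs{} loss with stochastic gradients satisfying \eqref{eq:wgc} on which SGMD with learning rate $\eta$ has $\E f(w_t)>\frac12f(w_0)$ for all $t\le c\kappa^{1+\beta}$.
\item[(b)] There is a convex Lipschitz loss with level radius $1$ and a choice of subgradients such that every span method has $f(w_t)>\epsilon$ for all $t\le c\epsilon^{-2/(1-\beta)}$.
\item[(c)] For every $N$, there is a convex, smooth, $\frac1\kappa$-\PLs{} quadratic loss on which every span method with exact gradients has $f(w_t)\ge\exp(-Ct\kappa^{-1/(2-\beta)})f(w_0)>0$ for all $t\le N$.
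\item[(d)] There is a convex, smooth, $\frac1\kappa$-\PLs{} loss with stochastic gradients satisfying \eqref{eq:wgc} on which every span method has $\E f(w_t)>\frac12f(w_0)$ for all $t\le c\kappa^{2/(2-\beta)}$.
\end{enumerate}
\end{theorem}

The complete argument is in Appendix~\ref{app:lower}.

\begin{proof}[Proof Sketch]
Classical lower bounds reveal orthonormal gradients $u_0,\dots,u_N$ one at a time. Their convex hull is at distance about $N^{-1/2}$ from the origin. For a span method it is enough that each new gradient be orthogonal to the earlier \emph{steps} $Pu_i$. This can be arranged while all the $u_j$ are positively correlated, which moves their convex hull out to distance $N^{-(1-\beta)/2}$. Parts (a), (b) and (d) are built on these vectors. Part (c) is a bound on polynomials in a sector.
\end{proof}

\textbf{Remarks.} By Lemma~\ref{lem:angle}, the upper and lower bounds together determine the worst case under \eqref{eq:mirror} alone, with $\beta=\frac2\pi\arccos(\alpha_l/\alpha_u)$. Part (a) also shows that the range of learning rates in Theorem~\ref{thm:sgmd} is optimal up to a constant factor. Parts (a) and (d) are statements about the model \eqref{eq:wgc}. Their stochastic gradients do not come from individually $L$-smooth summands, and we do not claim optimality for that smaller class.

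\section{Conclusion}

We determined the cost of running mirror descent without a potential. The regret bound behind the classical theory is lost, but a fractional version of it holds for every strongly monotone Lipschitz mirror. This yields linear convergence of SGMD with learning rates polynomially larger than those of the PL-based analysis, as well as accelerated and nonsmooth rates. Matching lower bounds show that the angle of the mirror determines each exponent.

Three questions remain open. The first is whether the stochastic exponents improve for finite sums of individually smooth losses. The second is what the nonsmooth rate becomes when the level radius is replaced by the initial distance to a solution. The third is to find the sharp form of Theorem~\ref{thm:key} in norms that do not come from an inner product, which would cover inexact versions of the entropic mirror.

\section*{Appendix}
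\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:sgmd}}\label{app:sgmd}

Let $\alpha_l=1$, and let $\rho\le c\mu$ be the weak convexity constant. Set
\[
B=\Big\lfloor\frac1{320K^2\eta L}\Big\rfloor,\qquad h=\eta B,\qquad T=\Big\lceil\frac{144K^2}{h\mu}\Big\rceil .
\]
We may assume $f\not\equiv0$, so $\kappa\ge1$ by Lemma~\ref{lem:smooth}(a). For small $c$ we have $B\ge1$, and hence
\[
\frac1{640K^2}\le hL\le\frac1{320K^2},\qquad hT\le\frac{145K^2}\mu,\qquad T\le145\cdot640\,K^4\kappa .
\]
After decreasing $c$ further, we also have
\begin{equation}\label{eq:small}
\rho\le\min\Big(\frac L2,\frac1{64hT}\Big),\qquad \nu:=8\Gamma\eta LT^\beta\le\frac1{8(1+\Gamma)} .
\end{equation}
Let $v_t=w_{tB}$ and $F_t=\E f(v_t)$. Let $G_t$ be the average of the $B$ stochastic gradients used between $v_{t-1}$ and $v_t$, so that $\phi(v_t)=\phi(v_{t-1})-hG_t$. All iterates are square-integrable by induction. We write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

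\emph{Step 1: motion within a block.} Fix $t$, and relabel the iterates of block $t$ as $y_0=v_{t-1},\dots,y_B=v_t$. Define
\[
X=\max_{j\le B}\|y_j-y_0\|_{L^2},\qquad\delta=\|\Delta v_t\|_{L^2}\le X,\qquad\sigma=\sqrt{2LF_{t-1}},\qquad\tau=\eta\sqrt B\,\sigma .
\]
By Lemma~\ref{lem:smooth}(a), $\sqrt{2L\E f(y_j)}\le\sigma+LX$. By \eqref{eq:wgc}, this also bounds the $L^2$ norm of each stochastic gradient in the block. Since $\phi^{-1}$ is $1$-Lipschitz, $X\le h(\sigma+LX)$. Thus $LX\le\sigma$ and
\begin{equation}\label{eq:inblock}
\E f(y_j)\le4F_{t-1}.
\end{equation}
Let $Z_j$ be the sum of the first $j$ gradient errors in the block. It is a martingale, so $\|Z_j\|_{L^2}\le\sqrt B(\sigma+LX)$. By smoothness of $f$,
\[
\phi(y_j)-\phi(y_0)=-\eta j\nabla f(y_0)+E_j,\qquad\|E_j\|_{L^2}\le hLX+\eta\sqrt B(\sigma+LX)\le2hLX+\tau .
\]
Consequently $\phi(y_j)-\phi(y_0)=\frac jB\big(\phi(y_B)-\phi(y_0)\big)+E_j-\frac jBE_B$. This gives $X\le K\delta+4hLX+2\tau$, and so
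\begin{equation}\label{eq:X}
X\le2K\delta+4\tau .
\end{equation}

\emph{Step 2: verifying \eqref{eq:model}.} Let $x$ be square-integrable and determined by the start of the block. Lemma~\ref{lem:smooth}(b) and $\rho\le L/2$ give
\[
f(v_t)-f(x)\le\ip{\nabla f(y_j)}{v_t-x}+L\|v_t-y_j\|^2+\rho\|v_t-x\|^2 .
\]
Average over $0\le j<B$. The average gradient is $G_t-Z_B/B$, and $\E\ip{Z_B}{y_0-x}=0$. Hence
\[
\E\big[f(v_t)-f(x)-\ip{G_t}{v_t-x}-\rho\|v_t-x\|^2\big]\le\frac{(\sigma+LX)\delta}{\sqrt B}+4LX^2\le\frac{\tau\delta}h+5LX^2 .
\]
By \eqref{eq:X} and the upper bound on $hL$, the right side is at most
\[
\frac{\delta^2}{6h}+\frac{3\tau^2}{2h}+40K^2L\delta^2+160L\tau^2\le\frac{\delta^2}{3h}+\frac{2\tau^2}h .
\]
In view of \eqref{eq:small}, inequality \eqref{eq:model} holds with $\varepsilon_t=2\tau^2/h=4\eta LF_{t-1}$.

\emph{Step 3: one epoch.} By Lemma~\ref{lem:smooth}(c) we may take $R^2=2F_0/\mu$ in Lemma~\ref{lem:epoch}, and then $9K^2R^2/(hT)\le F_0/8$. Let $S=\sum_{t=1}^T\pi_tF_t$. Since $1/T\le2\pi_t$, the last term of \eqref{eq:epoch} is at most $\nu(F_0+S)$. Using \eqref{eq:small} and $\Pi\le\Gamma$, we obtain
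\[
(1-\nu)S\le\big(\Pi-\tfrac38+\nu\big)F_0\le(1-\nu)\big(\Pi-\tfrac14\big)F_0 .
\]
The same argument applies conditionally on the history up to any $v_n$, with the same weights. Taking expectations gives
\begin{equation}\label{eq:renewal}
\sum_{t=1}^T\pi_tF_{n+t}\le\big(\Pi-\tfrac14\big)F_n\qquad\text{for all } n\ge0 .
\end{equation}

\emph{Step 4: linear convergence.} Let $\gamma=1-\frac1{4\Gamma}$. By \eqref{eq:renewal}, the smallest of $F_{n+1},\dots,F_{n+T}$ is at most $\gamma F_n$, and the largest is at most $2\Gamma TF_n$. So there are indices $0=n_0<n_1<\cdots$ with gaps at most $T$ and $F_{n_k}\le\gamma^kF_0$. For $n_k\le n\le n_{k+1}$, it follows that
\[
F_n\le2\Gamma T\gamma^kF_0\le2\Gamma T\gamma^{n/T-1}F_0 .
\]
An epoch consists of $BT\le145K^2/(\eta\mu)$ steps of SGMD. The bound on $F_{n_k}$ therefore proves the first claim. The bound on $F_n$, together with \eqref{eq:inblock} and $T\le C\kappa$, proves the second. \qed

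\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For a finite measure $\sigma$ on the unit circle, we regard $L^2(\sigma;\mathbb C)$ as a real Hilbert space with $\ip xy=\re\int\bar xy\,d\sigma$. If $\sigma$ has finite support, this is a Euclidean space, and multiplication by a function of modulus $1$ and argument in $[-\theta,\theta]$ is a $\theta$-rotation. We reduce to finite support by Richter's theorem \cite{Richter}: given a finite positive measure and finitely many integrable functions, there is a finitely supported positive measure that assigns the same integrals to these functions.

\begin{lemma}\label{lem:chain}
There is $c_0=c_0(\theta)>0$ such that for every $N\ge1$ there exist a $\theta$-rotation $P$ and unit vectors $u_0,\dots,u_N$ with the following properties.
\begin{enumerate}
\item[(i)] $\ip{u_j}{Pu_i}=0$ for $i<j$, and $\ip{u_j}{Pu_i}\ge0$ for $i\ge j$.
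\item[(ii)] Every convex combination of the $u_j$ has norm at least $\gamma_N:=\sqrt{c_0N^{\beta-1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be the uniform probability measure on the unit circle with the point $1$ removed. Write $(1-\zeta)^{-\beta/2}=\sum_kd_k\zeta^k$. By Lemma~\ref{lem:b} with $1-\beta/2$ in place of $\beta$, the $d_k$ are decreasing and satisfy $\frac\beta2k^{\beta/2-1}\le d_k\le k^{\beta/2-1}$ for $k\ge1$. In particular $Z=\sum_kd_k^2<\infty$. Set
\[
d\sigma=Z^{-1}|1-\zeta|^{-\beta}d\ell,\qquad u_j=\zeta^j,\qquad P=|1-\zeta|^\beta(1-\bar\zeta)^{-\beta}.
\]
Then $\sigma$ is a probability measure, $|P|=1$, and $|\arg P|\le\beta\pi/2=\theta$. We have
\[
\ip{u_j}{Pu_i}=Z^{-1}\re\int\zeta^{i-j}(1-\bar\zeta)^{-\beta}d\ell .
\]
The integrable function $(1-\bar\zeta)^{-\beta}=(\sum_kd_k\bar\zeta^k)^2$ contains only non-negative powers of $\bar\zeta$, with positive coefficients. This proves (i). Next, for all $i,j\le N$,
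\[
\ip{u_i}{u_j}=Z^{-1}\sum_{k\ge0}d_kd_{k+|i-j|}\ge Z^{-1}Nd_{2N}^2\ge\frac{\beta^2}{16Z}N^{\beta-1},
\]
which proves (ii). Only finitely many integrals were used, so $\sigma$ may be replaced by a measure with finite support.
\end{proof}

\textbf{Proof of (b).} Let $w_0=0$ and $f(w)=\max_j(\ip{u_j}w+\gamma_N)_+$. This function is convex and $1$-Lipschitz, and $f(w_0)=\gamma_N$. Let $u$ be the unit vector in the direction of the point of least norm in the convex hull of the $u_j$. By (ii), $\ip{u_j}u\ge\gamma_N$ for all $j$. Thus $f(w)\le\gamma_N$ implies $f(w-u)=0$, and $f$ has level radius $1$.

Where $f>0$, let the subgradient be $u_j$ for the smallest maximizing index $j$. Suppose that $t\le N$ and $w_t\in P\spn\{u_0,\dots,u_{t-1}\}$. By (i), $\ip{u_j}{w_t}=0$ for all $j\ge t$. Hence $f(w_t)\ge\gamma_N$, and the smallest maximizing index is at most $t$. By induction, $f(w_t)\ge\gamma_N$ for all $t\le N$. Now take the largest $N$ with $\gamma_N>\epsilon$. \qed

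\textbf{Proof of (c).} Let $\delta=4/(\kappa-1)$ and $\Psi(\zeta)=\delta-(1-\zeta)^{2-\beta}/\zeta$. On the unit circle,
\[
\Psi=\delta+|1-\zeta|^2(1-\zeta)^{-\beta},
\]
so $|\arg\Psi|\le\theta$ and $\delta\le|\Psi|\le\delta+4=\kappa\delta$ there. By the intermediate value theorem, $\Psi$ has a zero $\zeta_0\in(0,1)$, and it satisfies $1-\zeta_0\le\delta^{1/(2-\beta)}$. Let $\sigma$ be the Poisson measure of $\zeta_0$ on the circle, and set
\[
f(w)=\frac1{2\kappa\delta}\int|\Psi|\,|w|^2d\sigma,\qquad P=\frac\Psi{|\Psi|},\qquad w_0=|\Psi|^{-1/2}.
\]
The Hessian of $f$ has spectrum in $[1/\kappa,1]$, and $P\nabla f(w)=\Psi w/(\kappa\delta)$. Hence every span method has $w_t=p(\Psi)w_0$ for a polynomial $p$ of degree at most $t$ with $p(0)=1$. The function $\zeta^tp(\Psi(\zeta))$ is analytic in the disk and continuous on its closure. By the Poisson formula,
\[
\frac{f(w_t)}{f(w_0)}=\int|\zeta^tp(\Psi)|^2d\sigma\ge\Big|\int\zeta^tp(\Psi)\,d\sigma\Big|^2=\zeta_0^{2t}\ge\exp\big(-Ct\kappa^{-1/(2-\beta)}\big).
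\]
For $t\le N$, the left side depends only on $p$ and on the integrals of $\Psi^i\bar\Psi^j$ with $i,j\le N$. So $\sigma$ may again be replaced by a measure with finite support. \qed

Parts (a) and (d) use the following smooth losses.

\begin{lemma}\label{lem:moreau}
Let $a_0,\dots,a_N$ satisfy $\|a_j\|^2\le A$, and suppose that all their convex combinations have norm at least $\gamma_N$. Let $\tau_j>0$ and $0<\nu\le1/A$, and define
\[
\Phi(x)=\max_j\big(\ip{a_j}x+\tau_j\big)_+,\qquad f(w)=\min_x\Big\{\frac\nu2\Phi(x)^2+\frac12\|w-x\|^2\Big\}.
\]
Then $f$ is non-negative, convex, $1$-smooth and $\frac12\nu\gamma_N^2$-\PLs. The minimizer $x$ is characterized by
\begin{equation}\label{eq:prox}
w-x=\nu\Phi(x)\bar a,
\end{equation}
where $\bar a$ is a convex combination of the $a_j$ that maximize $\ip{a_j}x+\tau_j$, and $\nabla f(w)=w-x$. Moreover, let $p=\nu A$. The random vector that equals $\nabla f(w)/p$ with probability $p$, and $0$ otherwise, satisfies \eqref{eq:wgc} with $L=1$.
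\end{lemma}

\begin{proof}
The function $f$ is the Moreau envelope of the convex function $\frac\nu2\Phi^2$. This gives convexity, smoothness, \eqref{eq:prox} and the formula for the gradient. From \eqref{eq:prox},
\[
2f(w)=\nu\Phi(x)^2(1+\nu\|\bar a\|^2),\qquad\|\nabla f(w)\|^2=\frac{\nu\|\bar a\|^2}{1+\nu\|\bar a\|^2}\cdot2f(w).
\]
The fraction lies between $\frac12\nu\gamma_N^2$ and $p$, which proves the remaining claims.
\end{proof}

Call a query \emph{successful} if the event of probability $p$ occurs. By Markov's inequality,
\begin{equation}\label{eq:markov}
\text{any $t\le N/(4p)$ queries contain at most $N$ successes with probability at least $\tfrac34$.}
\end{equation}

\textbf{Proof of (d).} Let $N=\lfloor(c_0\kappa/64)^{1/(2-\beta)}\rfloor$ and $w_0=0$. Apply Lemma~\ref{lem:moreau} with
\[
a_j=u_j,\qquad A=1,\qquad\nu=p=\frac1{32N},\qquad\tau_j=(1-2\nu)^j .
\]
The \PLs{} constant is $c_0N^{\beta-2}/64\ge1/\kappa$, and $0<f(w_0)\le\nu/2$.

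Suppose that $k\le N$ and $w\in P\spn\{u_0,\dots,u_{k-1}\}$. For $j\ge k$, property (i) and \eqref{eq:prox} give $|\ip{u_j}x|\le\nu\Phi(x)$. Taking $j=k$ shows that $\Phi(x)\ge\tau_k/(1+\nu)$. If some $j>k$ were a maximizing index, we would have
\[
\Phi(x)\le\frac{\tau_j}{1-\nu}\le\frac{1-2\nu}{1-\nu}\,\tau_k<\frac{\tau_k}{1+\nu},
\]
a contradiction. Hence $\nabla f(w)\in\spn\{u_0,\dots,u_k\}$. Furthermore,
\[
f(w)\ge\frac\nu2\Phi(x)^2\ge\frac\nu2(1-2\nu)^{2N+2}\ge(1-8\nu N)f(w_0)=\frac34f(w_0).
\]
By induction, the iterate after $k\le N$ successes lies in $P\spn\{u_0,\dots,u_{k-1}\}$. By \eqref{eq:markov}, $\E f(w_t)\ge\frac9{16}f(w_0)$ for all $t\le8N^2$. \qed

\textbf{Proof of (a).} Two ranges of $\eta$ are handled with $P=I$ and exact gradients. If $\eta\ge2$, the loss $f(w)=w^2/2$ never decreases. If $\eta\le\kappa^{-\beta}$, the loss $f(w)=w^2/(2\kappa)$ satisfies $f(w_t)\ge(1-2t\kappa^{-1-\beta})f(w_0)$.

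Now let $\kappa^{-\beta}<\eta<2$ and $N=\lfloor(c_0\eta\kappa/36)^{1/(1-\beta)}\rfloor$. Since $\eta\kappa^\beta>1$ and $\kappa$ is large,
\[
N\ge c\kappa(\eta\kappa^\beta)^{1/(1-\beta)}\ge c\eta\kappa^{1+\beta}.
\]
Enlarge the space of Lemma~\ref{lem:chain} by new orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{N+1}$, and let $P$ act on them as the identity. Apply Lemma~\ref{lem:moreau} with
\[
a_j=u_j+\mathbf e_j-\mathbf e_{j+1},\qquad A=3,\qquad\nu=\frac\eta{18},\qquad p=\frac\eta6,\qquad\tau_j=\frac3\eta-\frac12 .
\]
The \PLs{} constant is $c_0\eta N^{\beta-1}/36\ge1/\kappa$. Define
\[
\hat w_k=\mathbf e_k-\sum_{i<k}Pu_i,\qquad\text{so that}\qquad\hat w_{k+1}=\hat w_k-Pa_k .
\]
Let $k\le N$. By (i), $\ip{a_k}{\hat w_k}=1$ and $\ip{a_j}{\hat w_k}\le0$ for $j\ne k$. At the point $x=\hat w_k-a_k/6$ we therefore have $\ip{a_k}x=\frac12$ and $\ip{a_j}x\le\frac12$ for all $j$. Thus $k$ is a maximizing index and $\nu\Phi(x)=\frac16$, so $x$ satisfies \eqref{eq:prox} with $w=\hat w_k$ and $\bar a=a_k$.

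It follows that $\nabla f(\hat w_k)=a_k/6$, and that $f(\hat w_k)$ has the same positive value for all $k\le N$. Start SGMD at $w_0=\hat w_0$. A successful step moves $\hat w_k$ to $\hat w_k-\eta Pa_k/(6p)=\hat w_{k+1}$, and any other step does not move. By \eqref{eq:markov}, $\E f(w_t)\ge\frac34f(w_0)$ for all $t\le3N/(2\eta)$, and $3N/(2\eta)\ge c\kappa^{1+\beta}$. \qed

\end{document}
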